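# Retention for All Time in Reverse-KL Post-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-policy post-training is believed to forget less than supervised fine-tuning. In the Gaussian mixture model of Chen et al. (2025), Balasubramanian and Kasiviswanathan (2026) support this belief with a bound on the gradient at a correct old component. We prove retention along entire training trajectories. All weights and means of an $N$-component mixture, in any dimension, are trained by natural gradient on the reverse KL against an infinite, adversarial stream of tasks. Each target gives weight at least $\alpha$ to the old mode. The rest of the target is an arbitrary density whose weighted Bhattacharyya overlap with that mode is at most $\varepsilon$. Suppose the old mode starts correct, with weight $\beta_0$, and $\varepsilon$ is below a fixed power of $\alpha\beta_0/(2N)$. Then its weight stays above $(1-\varepsilon^{c})\min\{\alpha,\beta_0\}$ and its drift stays below $\varepsilon^{c}$ forever. A damaged mode is recovered whenever its effective weight exceeds $\varepsilon^{1-o(1)}$, and the exponent $1$ is sharp. A coarser guarantee holds with one sample per component and step. Finally, we separate the two KL directions with the target, initialization and optimizer held fixed: forward-KL training displaces the old mode despite exact replay, while reverse-KL training keeps it and learns the new one.

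## 1 Introduction

Post-training should add behaviors to a generative model without removing those it already has. Chen et al. (2025) observed that reinforcement learning (RL) does this better than supervised fine-tuning (SFT). They proposed a simple model of the effect. Behaviors are the modes of a Gaussian mixture, SFT minimizes the forward divergence $\mathrm{KL}(p\|q)$, and KL-regularized RL minimizes the reverse divergence $\mathrm{KL}(q\|p)$.

Balasubramanian and Kasiviswanathan (2026) analyzed this model and distinguished two failures:

1. *Mass forgetting*, in which the weight of the old mode collapses.
2. *Old-component drift*, in which the mean of the old mode moves.

They showed that forward KL on new data causes the first failure. They also showed that the reverse-KL gradient at a correct old mean is exponentially small when the other modes are far away.

This leaves two gaps. First, a small gradient at one point does not control a trajectory. The force acts for unlimited time, other components can collide with the old one, and the task can change. Their reverse-KL convergence results freeze the old mean and start near the optimum. Second, as Liang et al. (2026) point out, the two objectives were given different targets, and only the reverse-KL target contained the old mode. We therefore ask:

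> *Does an old mode survive a whole run of reverse-KL training, and can forward-KL training toward the same target displace it?*

Decrease of the loss does not settle the first question. Dropping a mode of weight $\alpha$ costs at most $\log\frac1{1-\alpha}$ in reverse KL, whereas every change of task can raise the loss by an arbitrary amount.

Our main result answers the first question affirmatively for natural-gradient training. No weight or mean is frozen, and the new tasks need not be Gaussian or representable by the learner. The bounds do not depend on the number of tasks or the training time. Our second result answers the other question affirmatively in the original two-mode model. We also show that the optimizer, the initial weight and the target all matter (Table 1).

| Setting | Fate of the old mode | Result |
|---|---|---|
| Reverse KL, natural gradient | Mass and mean retained for all time | Theorem 2.1 |
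| Same, with one sample per component | Mass bounded below with high probability | Theorem 2.2 |
| Forward KL, same target and optimizer | Displaced by a constant fraction of the separation | Theorem 3.1 |
| Reverse KL, Euclidean gradient | Mass can collapse during training | Proposition 3.1 |
| Initial weight equal to the overlap | May never recover | Proposition 3.2(A) |
| Reverse KL, new-only target | Lost | Proposition 3.2(B) |

*Table 1: Retention and forgetting along training trajectories.*

### 1.1 Intuition from Frozen, Disjoint Components

Suppose the learner has a frozen copy of the old density $p_{\mathrm o}$ with weight $\beta$. Suppose also that everything else in the learner and the target is supported away from $p_{\mathrm o}$. If the current target gives $p_{\mathrm o}$ weight $a\ge\alpha$, natural gradient flow gives
$$\frac{d}{dt}\log\beta=\mathrm{KL}(q\|p)+\mathbb E_{p_{\mathrm o}}\log\frac pq=\mathrm{KL}(q\|p)+\log\frac a\beta\ \ge\ \log\frac\alpha\beta .$$
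The new task enters only through a nonnegative term. Hence, whatever the tasks are,
$$\beta_t\ \ge\ \beta_0^{\,e^{-t}}\alpha^{1-e^{-t}}.\tag{1.1}$$

When the means move, there is no frozen copy, and the update never takes an expectation under $p_{\mathrm o}$. We show that (1.1) survives nonetheless. The reason is that $\log(q/p_{\mathrm o})$ is convex for every Gaussian location mixture $q$. A tangent-plane inequality then forces each nearby component to restore the old mode at least as fast as a frozen copy would, up to an overlap error.

### 1.2 Related Works

The closest work is Balasubramanian and Kasiviswanathan (2026). We take from it the two notions of forgetting and the use of the Bhattacharyya coefficient. Liang et al. (2026) compare SFT and RL on classification tasks. Huang et al. (2026) show that Euclidean policy gradient can destroy coverage in tabular softmax policies, even with KL regularization. They also give coverage-preserving algorithms for linear softmax policies. Our Proposition 3.1 is a simple mixture instance of their negative phenomenon; see also Mei et al. (2020).

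The flow we study is the standard natural-gradient method for mixture variational inference (Lin et al., 2019), with the covariances fixed. It is also a Wasserstein–Fisher–Rao flow of the mixing measure (Yan et al., 2023). The convergence analyses we know concern one fixed target:

- Soletskyi et al. (2024) study mode collapse for two modes.
- Che et al. (2026) prove local convergence with learned covariances, assuming one component per mode and neglecting overlap.
- Zhou et al. (2025) prove global convergence of gradient EM under separation of order at least $\sqrt{dN}$.
- Tyurin (2026) treats the reverse Fisher divergence with fixed weights and a random distant initialization. His quartic dissipation inequality has the same shape as our (A.8).

Our first potential function is of the kind used for exponential weights (van der Hoeven et al., 2018) and natural policy gradient (Agarwal et al., 2021). In the latter analysis, function approximation produces a transfer error that must be assumed small. Here the learner's part of that error has a favorable sign, and the target's part is controlled by overlap. The sharp mass and drift bounds come from a second potential, which compares the mass near the old mode with the density at its center.

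## 2 Retention under the Reverse-KL Objective

All proofs are in Appendix A. The letters $c,C,C_0$ denote positive absolute constants, and $Z$ denotes a standard Gaussian vector.

### 2.1 Forgetting along a Task Stream

Let $\varphi_m$ be the density of $\mathcal N(m,I_d)$. The old mode is $p_{\mathrm o}=\varphi:=\varphi_0$. A general old mean and shared covariance reduce to this case by an affine change of variables, under which the flow below is equivariant. The learner is
$$q=\sum_{i=1}^N w_i\varphi_{m_i},\qquad w_i>0,\quad \sum_iw_i=1 .$$
Write $\mathrm{BC}(f,g)=\int\sqrt{fg}$.

**Definition 2.1 (Task Stream).** Fix $\alpha\in(0,1]$ and $\delta\ge4$, and put $\varepsilon=e^{-\delta^2/8}$. A density $p$ is *admissible* if
$$p=a\,p_{\mathrm o}+(1-a)\,p_{\mathrm n},\qquad a\in[\alpha,1],\qquad \sqrt{\tfrac{1-a}{a}}\;\mathrm{BC}(p_{\mathrm o},p_{\mathrm n})\le\varepsilon,$$
for some density $p_{\mathrm n}$. A *task stream* is a piecewise constant family $(p_t)_{t\ge0}$ of admissible densities, with finitely many switches in each bounded interval.

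When $a=\frac12$ and $p_{\mathrm n}=\varphi_\mu$, we may take $\delta=|\mu|$. In general $\delta$ is an effective separation.

**Remark 2.1 (KL-regularized RL).** Let the reference policy be $q_{\rm ref}=\bar w\,p_{\mathrm o}+(1-\bar w)p'$. Let the reward $r$ take values in $[0,R]$ and vanish outside a set $S$. At temperature $\lambda$, the RL target is $p\propto q_{\rm ref}e^{r/\lambda}$. It has the form above with $a\ge\bar we^{-R/\lambda}$ and weighted overlap at most
$$e^{R/(2\lambda)}\big(p_{\mathrm o}(S)+\bar w^{-1/2}\,\mathrm{BC}(p_{\mathrm o},p')\big).$$
Thus, when $p'$ is well separated from $p_{\mathrm o}$, the definition covers arbitrary sequences of bounded rewards that the old behavior rarely earns.

**Training dynamics.** For the current learner and target, set
$$g(x)=\mathbb E\log\frac pq(x+Z),\qquad L=\mathrm{KL}(q\|p)=-\sum_iw_i\,g(m_i).$$
The Fisher metric of the joint law of label and output is $\sum_i dw_i^2/w_i+\sum_iw_i|dm_i|^2$. The gradient flow of $L$ in this metric is
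$$\dot w_i=w_i\big(g(m_i)+L\big),\qquad \dot m_i=\nabla g(m_i).\tag{2.1}$$
It evaluates the target only at outputs of the learner's own components. Solutions exist for all time (Appendix A.1).

Components may share a mode or exchange roles, so we measure forgetting without using labels.

**Definition 2.2 (Effective Old Weight and Drift).** Set
$$\beta=\frac{q(0)}{p_{\mathrm o}(0)}=\sum_iw_ie^{-|m_i|^2/2},\qquad \pi_i=\frac{w_ie^{-|m_i|^2/2}}{\beta},\qquad \Delta^2=\sum_i\pi_i|m_i|^2 .$$

The $\pi_i$ are the responsibilities at the old mean. If one component is close to the old mean and the others are far, then $\beta$ and $\Delta$ are approximately its weight and displacement. The next lemma gives their meaning in general.

**Lemma 2.1.** *There is $\bar m$ with $|\bar m|\le\Delta$ such that $q\ge\beta\,\varphi_{\bar m}$ pointwise. Moreover, $\Delta^2\le2\log(1/\beta)$ and*
$$\tfrac12\log\tfrac1\beta-\log N\ \le\ \mathrm{KL}(p_{\mathrm o}\|q)\ \le\ \log\tfrac1\beta .$$

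The next lemma bounds the influence of an arbitrary new task at every location.

**Lemma 2.2 (Leakage of an Arbitrary Task).** *For admissible $p$, let $H(m)=\mathbb E\log\frac{p}{a\,p_{\mathrm o}}(m+Z)$. Then for all $m$,*
$$|H(m)|+|m|\,|\nabla H(m)|\le\omega(|m|),\qquad \omega(x):=7(1+x)^3e^{-(\delta/2-x)_+^2/4}.$$

### 2.2 Reverse-KL Updates Act as Replay

**Lemma 2.3 (Implicit Replay).** *For every learner $q$, admissible $p$ and $m\in\mathbb R^d$,*
$$g(m)-m\cdot\nabla g(m)\ \ge\ \mathrm{KL}(p_{\mathrm o}\|q)+\log a+H(m)-m\cdot\nabla H(m).\tag{2.2}$$
*Consequently, along (2.1),*
$$\frac d{dt}\log\beta\ \ge\ L+\mathrm{KL}(p_{\mathrm o}\|q)+\log a-\sum_i\pi_i\,\omega(|m_i|).\tag{2.3}$$

The term $\mathrm{KL}(p_{\mathrm o}\|q)$ is the excess log loss on old data. The algorithm never computes it. Yet whenever it exceeds $\log(1/a)$ by more than the leakage, the effective old weight grows.

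### 2.3 Reverse-KL RL Avoids Mass Forgetting and Drift for All Time

Put
$$\beta_*=\Big(\frac{\alpha}{eN}\Big)^2,\qquad \Lambda=\log\frac1{\min\{\beta_0,\beta_*\}}\ \ge 2,$$
where $\beta_0$ is the effective old weight at initialization.

**Theorem 2.1 (Retention for All Time).** *Run (2.1) on any task stream, in any dimension.*

**(A)** *For each $\gamma\in(0,\frac12]$ there is $\delta_0$, depending only on $\gamma$, with the following property. If $\delta\ge\delta_0$ and $\min\{\beta_0,\beta_*\}\ge\varepsilon^{1-\gamma}$, then*
$$\beta_t\ \ge\ \beta_0^{\,e^{-t/2}}\beta_*^{\,1-e^{-t/2}}\qquad\text{for all }t\ge0 .$$

**(B)** *Suppose $\delta^2\ge C_0\Lambda$. Let $\sigma=\max\{|m_i(0)|:|m_i(0)|<\delta/4\}$ and*
$$z_t=\min\Big\{\frac{\sigma^2}2,\ \log\frac1{\beta_0},\ \frac{2\min\{N,d\}+4\Lambda}{t}\Big\}.$$
*Then for all $t\ge0$,*
$$\beta_t\ \ge\ \beta_0^{\,e^{-t}}\alpha^{1-e^{-t}}\exp\!\big(-2z_t-e^{-c\delta^2}\big),\qquad \Delta_t^2\ \le\ 3z_t+e^{-c\delta^2}.$$
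*In particular, if every initial mean is either the old mean or at distance at least $\delta/4$ from it, then*
$$\inf_{t\ge0}\beta_t\ge(1-e^{-c\delta^2})\min\{\beta_0,\alpha\},\qquad \sup_{t\ge0}\Delta_t^2\le e^{-c\delta^2}.$$

When the old mode starts correct, part (B) recovers the ideal law (1.1) up to an exponentially small error. Overlap errors never accumulate, although the tasks may be chosen adversarially and the learner may fail to fit them. By Lemma 2.1, the model always contains an almost exact copy of the old distribution. When the old mode starts out distorted, the squared drift decays at rate $1/t$ while the other tasks are being trained.

Part (A) describes recovery from severe damage. An effective weight as small as $\varepsilon^{1-\gamma}$ returns to $\beta_*/e$ by time $4\log\delta$. If $\delta^2\ge C\log(eN/\alpha)$, part (B) applies from then on.

The theorem applies simultaneously to every mode for which the stream is admissible. It also applies to new modes, which gives a learning guarantee. For a mode $\varphi_{\mu_j}$, write $\beta^{(j)}=q(\mu_j)/\varphi(0)$.

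**Corollary 2.1 (Many Modes).** *Let $p=\sum_{j=1}^K\alpha_j\varphi_{\mu_j}$, with $\alpha_j\ge\alpha$ and $|\mu_j-\mu_l|^2\ge\delta^2+8\log(1/\alpha)$ for $j\neq l$. Then $p$ is admissible with respect to each of its modes. If $\delta^2\ge C_0\log(eN/\alpha)$ and $\beta^{(j)}_0\ge\varepsilon^{1/2}$ for all $j$, the flow with target $p$ satisfies*
$$\mathrm{KL}(q_t\|p)\ \le\ \frac1t\sum_j\alpha_j\log\frac1{\beta^{(j)}_0}+e^{-c\delta^2}.$$

Neither the separation nor the rate depends on the dimension.

### 2.4 One Sample per Component Prevents Mass Forgetting

Consider the following sampled version of (2.1). At each step an admissible target $p$ is chosen, possibly depending on the past. The learner draws independent $Z_i\sim\mathcal N(0,I_d)$, computes $\hat g_i=\log\frac pq(m_i+Z_i)$, and updates
$$w_i\leftarrow\frac{w_ie^{\eta\hat g_i}}{\sum_jw_je^{\eta\hat g_j}},\qquad m_i\leftarrow m_i+\eta\,\hat g_iZ_i.\tag{2.4}$$

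**Theorem 2.2 (Sampled Updates).** *Suppose $\delta^2\ge C_0\Lambda$, $T\ge2$ and $\zeta\in(0,\frac12)$. Let*
$$0<\eta\le\frac{c}{d\Lambda^2+\Lambda^4\log^8(T/\zeta)}.$$
*With probability at least $1-\zeta$, the iterates of (2.4) satisfy $\beta_k\ge e^{-7}\min\{\beta_0,\beta_*\}$ for all $k\le T$. On this event, $\mathrm{KL}(p_{\mathrm o}\|q_k)\le\Lambda+7$ and $\Delta_k^2\le2\Lambda+14$.*

The step size depends only polylogarithmically on the horizon. It does not depend on the size of the new-task loss or its gradients, and no clipping is used.

## 3 Forgetting When One Ingredient Is Changed

### 3.1 Forward-KL SFT Forgets Despite Exact Replay

Let $r_i=w_i\varphi_{m_i}/q$. In the metric of Section 2.1, the gradient flow of $\mathrm{KL}(p\|q)$ is
$$\dot w_i=\mathbb E_p[r_i(Y)]-w_i,\qquad \dot m_i=\frac1{w_i}\mathbb E_p[r_i(Y)(Y-m_i)].\tag{3.1}$$
When $p$ contains the old mode, this is SFT with unlimited exact replay.

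**Theorem 3.1 (Separation with a Common Target).** *Let $d=1$, let $\delta$ be sufficiently large, and take*
$$p=\tfrac12\varphi_0+\tfrac12\varphi_\delta,\qquad q_0=\tfrac12\varphi_0+\tfrac12\varphi_{4\delta}.$$

**(A)** *The reverse-KL flow (2.1) has $\beta_t\ge\frac12-e^{-c\delta^2}$ and $\Delta_t^2\le e^{-c\delta^2}$ for all $t$. For $t>t_0:=320+4\log\delta$, it also satisfies*
$$\mathrm{KL}(q_t\|p)\le\frac6{t-t_0}+e^{-c\delta^2}.$$

**(B)** *For all $t\in[1,\delta^2/400]$, the forward-KL flow (3.1) has*
$$\beta_t\le e^{-\delta^2/18},\qquad \Delta_t\ge\frac\delta3,\qquad \mathrm{KL}(p_{\mathrm o}\|q_t)\ge\frac{\delta^2}{36}-\log2 .$$

The two runs differ only in the direction of the divergence, and the learner can represent the target exactly. Forward KL assigns the new data to the nearest component, which here is the old one. Reverse KL moves the spare component instead.

### 3.2 Euclidean Gradient Flow Forgets a Minority Mode

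**Proposition 3.1.** *Let $d=1$, fix $s>0$, and take*
$$p=\tfrac14\varphi_0+\tfrac12\varphi_{-s}+\tfrac14\varphi_s,\qquad q_0=\tfrac14\varphi_0+\tfrac12\varphi_{-s}+\tfrac14\varphi_R .$$
*Under the Euclidean gradient flow of $\mathrm{KL}(q\|p)$ in the means and softmax logits,*
$$\limsup_{R\to\infty}\ \inf_t\beta_t\le e^{-s^2/2}.$$

Both old modes start with the correct means and weights, yet the smaller one can lose essentially all its mass. For large $s$ and any $R\ge s$, natural gradient keeps $\beta_t\ge\frac14-o(1)$ on the same instance. So Theorem 2.1 is false for the Euclidean flow, even though the pointwise drift bounds of Balasubramanian and Kasiviswanathan (2026) hold there.

### 3.3 The Threshold Is Sharp and the Target Matters

**Proposition 3.2.** *The following hold for the flow (2.1).*

**(A)** *If $N=d=1$, $p=\frac12\varphi_0+\frac12\varphi_\delta$ and $q_0=\varphi_{\delta/2}$, then $\beta_t=\varepsilon$ for all $t$. Hence Theorem 2.1(A) fails at $\gamma=0$.*

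**(B)** *If $p=\varphi_\mu$, then from every initialization, $\mathrm{KL}(q_t\|\varphi_\mu)\le\frac1t\log\frac{\varphi(0)}{q_0(\mu)}$.*

By part (B), reverse KL does not protect a mode that the target omits.

## 4 Conclusion

Under natural-gradient training on the reverse KL, a mode survives indefinitely if the targets keep it and its effective weight starts sufficiently above its overlap with the new tasks. The Bhattacharyya coefficient gives the sharp exponent of this threshold. Forward KL with exact replay has no such guarantee, and neither does reverse KL with Euclidean gradients.

The results have limits. The covariances are fixed, and the constants are not optimized. We do not claim that a mode below the threshold is ever learned. The failures in Theorem 3.1 and Proposition 3.1 occur along the trajectory and are not claimed to be permanent. For sampled updates we prove only a coarse lower bound on the weight, not the analogue of Theorem 2.1(B). Learned covariances appear to need a new idea, because $\log(q/p_{\mathrm o})$ is then no longer convex in general.

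---

## Appendix A: Proofs

Throughout, put $b=\delta/2$, so that $\varepsilon=e^{-b^2/2}$. Also put
$$U=\log\frac1\beta\ge0,\qquad U_*=\log\frac1{\beta_*}=2\log\frac{eN}\alpha,$$
and
$$A(x)=\mathbb E\log\frac q\varphi(x+Z)=\frac{|x|^2}2-\mathrm{KL}(\varphi_x\|q).$$
The function $\log\frac q\varphi(y)=\log\beta+\log\sum_i\pi_ie^{m_i\cdot y}$ is convex. Therefore
$$A\text{ is convex},\qquad A(x)\le\frac{|x|^2}2,\qquad A(0)=-\mathrm{KL}(\varphi\|q),\qquad g=\log a+H-A.\tag{A.1}$$
We also use $\mathrm{BC}(\varphi,\varphi_m)=e^{-|m|^2/8}$ and the Jensen bound $\mathrm{KL}(\varphi\|q)\ge-2\log\mathrm{BC}(\varphi,q)$. All differential inequalities concern locally Lipschitz functions of time and hold almost everywhere.

### A.1 Existence of the Flow

It suffices to treat one fixed target. The proof of Lemma 2.2 shows that $\log(p/\varphi)\in L^2(\varphi)$, so the vector field is smooth. It remains to exclude blow-up.

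For a density $f$, write $k_f(x)=\mathrm{KL}(\varphi_x\|f)$, so that $g=k_q-k_p$. By (A.1), $k_q\ge0$ and $\nabla^2k_q\preceq I$. Hence $|\nabla k_q|^2\le2k_q$. Also $k_q(m_i)\le\log(1/w_i)$.

Let $E_i=k_p(m_i)+\log(1/w_i)\ge0$. With all functions evaluated at $m_i$,
$$\dot E_i=\nabla k_p\cdot(\nabla k_q-\nabla k_p)+k_p-k_q-L\ \le\ E_i-\tfrac12|\nabla k_p|^2 .$$
So $E_i$ and $\int|\nabla k_p(m_i)|^2dt$ are bounded on bounded intervals. It follows that $w_i$ stays away from zero and $\dot m_i$ is integrable there. ∎

### A.2 Proof of Lemma 2.1

Let $\bar m=\sum_i\pi_im_i$, so that $|\bar m|\le\Delta$. Jensen's inequality gives
$$\frac q\varphi(y)\ \ge\ \beta e^{\bar m\cdot y}\ \ge\ \beta\,\frac{\varphi_{\bar m}}\varphi(y).$$
Taking logarithms in the first inequality and integrating against $\varphi$ gives $\mathrm{KL}(\varphi\|q)\le U$. Next, $1/\beta=\sum_i\pi_ie^{|m_i|^2/2}\ge e^{\Delta^2/2}$.

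Finally, Hölder's inequality with exponents $4,4,2$ gives
$$\mathrm{BC}(\varphi,q)\le\sum_i\sqrt{w_i}\,e^{-|m_i|^2/8}=\sum_i(\beta\pi_i)^{1/4}w_i^{1/4}\le\beta^{1/4}N^{1/2}.$$
Hence $\mathrm{KL}(\varphi\|q)\ge U/2-\log N$. ∎

### A.3 Proof of Lemma 2.2

Let $\ell=\frac{(1-a)p_{\mathrm n}}{a\varphi}$ and $h=\log(1+\ell)$. Admissibility says that $\mathbb E_\varphi\sqrt\ell\le\varepsilon$. For $s\in(0,1]$ we have $\log(1+\ell)\le\ell^s/s$. Taking $s=1/(2k)$ gives
$$\|h\|_{L^k(\varphi)}\le2k\,\varepsilon^{1/k}\qquad(k\ge1).\tag{A.2}$$

Let $x=|m|$ and $k>1$. The norm of $\varphi_m/\varphi$ in $L^{k/(k-1)}(\varphi)$ is $e^{x^2/(2(k-1))}$. Hölder's inequality and (A.2) with exponent $2k$ give
$$\|h\|_{L^2(\varphi_m)}\le4k\exp\Big(-\frac{b^2}{4k}+\frac{x^2}{4(k-1)}\Big).$$

- If $x\le b-1$, take $k=b/(b-x)\le1+x$, letting $k\downarrow1$ when $x=0$. The exponent equals $-(b-x)^2/4$.
- If $x>b-1$, take $k=1+x^2$. The exponent is at most $\frac14\le\frac12-(b-x)_+^2/4$.

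Since $4\sqrt e<7$, both cases give
$$\|h\|_{L^2(\varphi_m)}\le7(1+x)^2e^{-(b-x)_+^2/4}.$$
Now $H(m)=\mathbb E\,h(m+Z)$ and $\nabla H(m)=\mathbb E[Z\,h(m+Z)]$. By Cauchy–Schwarz, applied in each unit direction for the gradient, both have norm at most $\|h\|_{L^2(\varphi_m)}$. ∎

### A.4 Proof of Lemma 2.3

Convexity gives $A(m)-m\cdot\nabla A(m)\le A(0)=-\mathrm{KL}(\varphi\|q)$. Since $g=\log a+H-A$, this is (2.2). Differentiating $\beta$ along (2.1) gives
$$\frac d{dt}\log\beta=L+\sum_i\pi_i\big(g(m_i)-m_i\cdot\nabla g(m_i)\big).$$
Now (2.3) follows from (2.2) and Lemma 2.2. ∎

### A.5 Proof of Theorem 2.1

**Proof of Part (A).** We first show that
$$U\le(1-\gamma)\frac{b^2}2+1\quad\Longrightarrow\quad\sum_i\pi_i\,\omega(|m_i|)\le27(1+b)^3e^{-\gamma^2b^2/64}.\tag{A.3}$$
Put $x_0=(1-\gamma/4)b$. If $|m_i|\le x_0$, then $\omega(|m_i|)\le7(1+b)^3e^{-\gamma^2b^2/64}$.

Suppose instead that $|m_i|>x_0$. The function $(1+x)^3e^{-x^2/2}$ decreases for $x\ge x_0$, and $x_0^2\ge(1-\gamma/2)b^2$. Hence
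$$\pi_i\,\omega(|m_i|)\le7w_i(1+b)^3e^{U-x_0^2/2}\le7e\,w_i(1+b)^3e^{-\gamma b^2/4}.$$
Summing the two cases proves (A.3).

Choose $\delta_0$ so that the bound in (A.3) is at most $1$ for all $\delta\geq\delta_0$. Under the hypothesis of (A.3), Lemmas 2.1–2.3 give
$$\sum_i\pi_i\big(g(m_i)-m_i\cdot\nabla g(m_i)\big)\ \ge\ \frac U2-\log N+\log\alpha-1=\frac{U-U_*}2.\tag{A.4}$$
Since $L\ge0$, we get $\dot U\le-(U-U_*)/2$. Therefore
$$U_t\le e^{-t/2}U_0+(1-e^{-t/2})U_*\le(1-\gamma)\frac{b^2}2$$
up to the first time $U$ reaches $(1-\gamma)b^2/2+1$. That time is therefore infinite, which proves (A).

**Proof of Part (B).** Choose $C_0$ so that $\Lambda\le b^2/1000$ and $b$ exceeds a large absolute constant. This is possible because $\Lambda\ge2$. Part (A) with $\gamma=\frac12$ gives $U_t\le\Lambda$ for all $t$. Also $N\le e^{\Lambda/2}$. The set defining $\sigma$ is nonempty, because $\beta_0>e^{-\delta^2/32}$.

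Set $\xi=e^{-b^2/400}$ and $\rho=b/4$. Define
$$\chi(m)=e^{-(|m|^2-\rho^2)_+/48},\qquad M=\sum_iw_i\chi(m_i),\qquad \tau_i=\frac{w_i\chi(m_i)}M,\qquad \tilde q=\sum_i\tau_i\varphi_{m_i}.$$
Thus $M$ is the mass near the old mode and $\tilde q$ is its shape. Let $O=\{i:|m_i|\ge\rho\}$ and $D=\mathrm{KL}(\tilde q\|\varphi)$. The second potential is
$$V=\log\frac M\beta .$$
Since $\beta\le M\le1$, we have $0\le V\le U\le\Lambda$. We will also use
$$\chi(m)\le e^{-|m|^2/64}\qquad\text{for }|m|\ge b/2.\tag{A.5}$$

*Step 1: Growth of $\beta$.* We have $q\le M\tilde q+\sum_{i\in O}\varphi_{m_i}$, so $\mathrm{BC}(\varphi,q)\le\sqrt M+Ne^{-\rho^2/8}$. Since $M\ge e^{-\Lambda}$,
$$\mathrm{KL}(\varphi\|q)\ge-\log M-2Ne^{\Lambda/2-\rho^2/8}\ge-\log M-\xi .$$
The bound in (A.3) with $\gamma=\frac12$ is at most $\xi$. Hence (2.3) gives
$$\frac d{dt}\log\beta\ \ge\ L+\log a-\log M-2\xi.\tag{A.6}$$

*Step 2: Growth of $M$.* By (2.1), (A.1) and Lemma 2.2,
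$$\begin{aligned}\frac d{dt}\log M&=L+\sum_i\tau_i\,g(m_i)-\frac1{24}\sum_{i\in O}\tau_i\,m_i\cdot\nabla g(m_i)\\&\le L+\log a+\sum_i\tau_i\,\omega(|m_i|)-\sum_i\tau_iA(m_i)+\frac1{24}\sum_{i\in O}\tau_i\,m_i\cdot\nabla A(m_i).\end{aligned}$$
We bound the three sums in turn.

For the first sum, $\omega(x)\le7(1+b)^3e^{-b^2/16}$ when $x\le b/2$. Together with (A.5), this gives
$$\sum_i\tau_i\,\omega(|m_i|)\le e^\Lambda\sup_m\chi(m)\,\omega(|m|)\le7(1+b)^3e^{\Lambda-b^2/256}\le\frac\xi2 .$$

For the second sum, $q\ge M\tilde q$ gives
$$\sum_i\tau_iA(m_i)=\int\tilde q\log\frac q\varphi\ \ge\ \log M+D .$$

For the third sum, let $|m|\ge\rho$. Convexity, (A.1) and Lemma 2.1 give
$$m\cdot\nabla A(m)\le A(2m)-A(m)\le A(2m)+A(-m)-2A(0)\le\tfrac52|m|^2+2\Lambda\le3|m|^2 .$$
Now apply the Donsker–Varadhan inequality $D\ge\mathbb E_{\tilde q}f-\log\mathbb E_\varphi e^f$ to
$$f(y)=\log\Big(1+\sum_{i\in O}e^{\,m_i\cdot y/2-|m_i|^2/4}\Big)\ \ge0 .$$
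We have $\mathbb E_\varphi e^f\le1+Ne^{-\rho^2/8}$, and $\mathbb E_{\varphi_{m_i}}f\ge|m_i|^2/4$ for $i\in O$. Hence
$$\frac14\sum_{i\in O}\tau_i|m_i|^2\le D+Ne^{-\rho^2/8}\le D+\xi .$$
So the third sum, including its factor $\frac1{24}$, is at most $(D+\xi)/2$. Altogether,
$$\frac d{dt}\log M\ \le\ L+\log a-\log M-\frac D2+\xi.\tag{A.7}$$

*Step 3: Dissipation of $V$.* Subtract (A.6) from (A.7). The task-dependent terms $L$ and $\log a$ cancel, leaving
$$\dot V\le-\frac D2+3\xi .$$

Let $S=\sum_i\tau_i|m_i|^2$ and $d'=\min\{N,d\}$. Project $\tilde q$ onto a $d'$-dimensional subspace containing the means. The projection has second moment $d'+S$, so its entropy is at most $\frac{d'}2\log\big(2\pi e(1+S/d')\big)$. Using $x-\log(1+x)\ge\frac{x^2}{2(1+x)}$ for $x\ge0$, we obtain
$$D\ \ge\ \frac S2-\frac{d'}2\log\Big(1+\frac S{d'}\Big)\ \ge\ \frac{S^2}{4(d'+S)}.$$
Since $\chi\le1$, Jensen's inequality gives
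$$e^{-V}=\sum_i\tau_i\frac{e^{-|m_i|^2/2}}{\chi(m_i)}\ge e^{-S/2}.$$
Thus $S\ge2V$, and so $D\ge V^2/(d'+2V)$. With $B=2d'+4\Lambda$, this yields
$$\dot V\le-\frac{V^2}B+3\xi.\tag{A.8}$$

Let $v_t=V_0/(1+V_0t/B)$, which solves $\dot v=-v^2/B$. Then $v_t+\sqrt{3B\xi}$ is a supersolution of (A.8). Therefore
$$V_t\le v_t+\sqrt{3B\xi}\qquad\text{for all }t\ge0 .$$
By (A.5), $M_0\le e^{\sigma^2/2}\beta_0+e^{-b^2/256}$, so $V_0\le\sigma^2/2+\xi$. Also $V_0\le U_0$ and $v_t\le\min\{V_0,B/t\}$. Hence $v_t\le z_t+\xi$.

*Step 4: Drift and mass.* Since $\chi(m)\ge e^{-|m|^2/48}$,
$$e^V=\sum_i\pi_i\,\chi(m_i)\,e^{|m_i|^2/2}\ge e^{23\Delta^2/48}.$$
So $\Delta_t^2\le3V_t\le3z_t+3\xi+3\sqrt{3B\xi}$.

Next, $\log M=V-U$, so (A.6) gives $\dot U\le-U+\log(1/\alpha)+V+2\xi$. Because $-\dot v\le(\Lambda/B)v\le v/4$, we have $v_s\le v_te^{(t-s)/4}$ for $s\le t$. Integrating,
$$U_t\le e^{-t}U_0+(1-e^{-t})\log\frac1\alpha+\frac43v_t+\sqrt{3B\xi}+2\xi .$$
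Finally, $B\le6e^{\Lambda/2}$ gives $\sqrt{3B\xi}\le5e^{-b^2/1000}$. Both claimed bounds follow with $c=1/5000$. The last assertion of the theorem is the case $\sigma=0$. ∎

### A.6 Proof of Corollary 2.1

For mode $j$, the weighted overlap is at most
$$\sum_{l\ne j}\sqrt{\alpha_l/\alpha_j}\;e^{-|\mu_l-\mu_j|^2/8}\le\sqrt{K/\alpha}\;\alpha\varepsilon\le\varepsilon,$$
because $K\le1/\alpha$. So $p$ is admissible for each mode. Theorem 2.1(A) with $\gamma=\frac12$ keeps every $\beta^{(j)}_t$ at least $\varepsilon^{1/2}$, so (A.3) applies at all times.

By (A.2) with $k=1$,
$$\mathrm{KL}(\varphi_{\mu_j}\|q)+\log\alpha_j\ \ge\ \mathbb E_{\varphi_{\mu_j}}\log\frac pq-2\varepsilon .$$
Averaging (2.3) over the modes with weights $\alpha_j$ therefore gives
$$\frac d{dt}\sum_j\alpha_j\log\beta^{(j)}\ \ge\ L+\mathrm{KL}(p\|q)-e^{-c\delta^2}.$$
Integrate, and use $\beta^{(j)}\le1$ and the fact that $L$ is nonincreasing for a fixed target. ∎

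### A.7 Proof of Theorem 2.2

**One step.** Condition on the past and the current target, and suppose $U\le\Lambda+7$. Let $W=\sum_iw_ie^{\hat g_i}$. Then $\mathbb EW=\int p=1$, and $\sum_iw_ie^{\eta\hat g_i}\le W^\eta$ by concavity. Substituting (2.4) into the definition of $\beta$ and applying Jensen's inequality with weights $\pi_i$ gives $U^+-U\le\eta X$, where
$$X=-\sum_i\pi_i\hat g_i(1-m_i\cdot Z_i)+\frac\eta2\sum_i\pi_i\hat g_i^2|Z_i|^2+\log(1+W).$$

We bound the moments of $X$. Put $Y_i=m_i+Z_i$ and
$$u_i=\log\frac1{w_i}+\frac{|m_i|^2}2=U+\log\frac1{\pi_i}.$$
For any density $f$, Markov's inequality gives $\Pr\big(\log\frac f{\varphi_{m_i}}(Y_i)>x\big)\le e^{-x}$. In the other direction,
$$\log\frac q{\varphi_{m_i}}(Y_i)\ge\log w_i,\qquad \log\frac p{\varphi_{m_i}}(Y_i)\ge\log\alpha-\frac{|m_i|^2}2-m_i\cdot Z_i .$$
Hence $\|\hat g_i\|_{L^s}\le Cs(\Lambda+u_i)$ for all $s\ge1$.

Splitting at $\pi_i=N^{-2}$ shows that $\sum_i\pi_i\log^2(1/\pi_i)\le C\log^2(eN)$. Thus $\sum_i\pi_i(\Lambda+u_i)^2\le C\Lambda^2$. We also have
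$$\|m_i\cdot Z_i\|_{L^s}\le\sqrt{2su_i},\qquad \big\||Z_i|^2\big\|_{L^s}\le Csd,\qquad \|\log(1+W)\|_{L^s}\le Cs .$$
Since $\eta d\le1$, the inequalities of Minkowski and Hölder give
$$\|X\|_{L^s}\le Cs^3\Lambda^2.\tag{A.9}$$

For the mean, $\mathbb E\hat g_i=g(m_i)$ and $\mathbb E[\hat g_iZ_i]=\nabla g(m_i)$. For $C_0$ large, (A.4) applies with $\gamma=\frac12$. So for $c$ small,
$$\mathbb EX\le-\frac{U-U_*}2+C\eta d\Lambda^2+\log2\le1-\frac{U-U_*}2 .$$
In particular $\mathbb EX\le\Lambda$, and $\mathbb EX\le-1$ when $U\ge\Lambda+4$.

**Many steps.** We use a last-exit decomposition, as in Pemantle and Rosenthal (1999). Let $\kappa$ be the first $k$ with $U_k>\Lambda+7$. Define the martingale differences
$$\Xi_k=(X_k-\mathbb E_kX_k)\mathbf 1\{k<\kappa\},$$
where $\mathbb E_k$ is the conditional expectation used above.

Suppose $\kappa\le T$. Let $j$ be the last index before $\kappa$ with $U_j\le\Lambda+4$, and put $l=\kappa-j$. Then
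$$3<U_\kappa-U_j\le\eta\sum_{k=j}^{j+l-1}\Xi_k+\eta\Lambda-\eta(l-1).$$
Since $\eta(\Lambda+1)\le2$, it follows that
$$\sum_{k=j}^{j+l-1}\Xi_k\ \ge\ \frac1\eta+l\ \ge\ 2\sqrt{l/\eta}.\tag{A.10}$$

Burkholder's inequality (1988) states that $\|\sum_k\Xi_k\|_{L^s}\le(s-1)\|(\sum_k\Xi_k^2)^{1/2}\|_{L^s}$ for $s\ge2$. By (A.9), for fixed $j$ and $l$ the sum in (A.10) has $L^s$ norm at most $Cs^4\Lambda^2\sqrt l$. So (A.10) has probability at most $(Cs^4\Lambda^2\sqrt\eta)^s$.

Take $s=2\log(T/\zeta)$. By the choice of $\eta$, this probability is at most $e^{-s}$. A union bound over at most $T^2$ pairs $(j,l)$ gives $\Pr(\kappa\le T)\le\zeta$. The remaining claims follow from Lemma 2.1. ∎

### A.8 Proof of Theorem 3.1

**Proof of Part (A).** The target is admissible for both modes with $\alpha=\frac12$, and $U_*=2\log(4e)<5$. Retention follows from Theorem 2.1(B) with $\sigma=0$. It remains to show that the new mode is learned.

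Both means solve the scalar equation $\dot x=g_t'(x)$, so $m_1<m_2$ at all times. Let $s(y)=(1+e^{-\delta(y-\delta/2)})^{-1}$ be the target responsibility of the new mode. Then
$$\dot m_2=\mathbb E\Big[\delta\,s(m_2+Z)-\sum_ir_i(m_2+Z)\,m_i\Big]\ \ge\ \delta\,\mathbb E\,s(m_2+Z)-m_2 .$$
For large $\delta$, the right side is positive at $m_2=3\delta/4$. Hence $m_2\ge3\delta/4$ at all times.

Now apply (2.2) with the new mode $\varphi_\delta$ in the role of $p_{\mathrm o}$. The corresponding function $H(m)=\mathbb E\log(1+\varphi_0/\varphi_\delta)(m+Z)$ is positive and decreasing. So $H(m)-(m-\delta)H'(m)\ge0$ for $m\ge\delta$. For $m\in[3\delta/4,\delta]$, Lemma 2.2 bounds the same quantity below by $-1$.

Let $u=\log(1/w_2)+(m_2-\delta)^2/2$, and let $\beta^{\mathrm n}$ be the effective weight of the new mode. By (2.2) and Lemma 2.1,
$$\dot u\le1+\log2-\mathrm{KL}(\varphi_\delta\|q)\le1+2\log2-\tfrac12\log(1/\beta^{\mathrm n}).$$
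While $\beta^{\mathrm n}<\varepsilon^{1/2}=e^{-\delta^2/16}$, the right side is at most $-\delta^2/64$. Since $u\ge0$ and $u(0)\le5\delta^2$, we have $\beta^{\mathrm n}\ge\varepsilon^{1/2}$ at some time in $[0,320]$.

Theorem 2.1(A), started at that time, gives $\log(1/\beta^{\mathrm n}_{t_0})\le U_*+1<6$. The same bound holds for the old mode. Corollary 2.1, started at $t_0$, completes the proof.

**Proof of Part (B).** Consider the region
$$|m_1|\le\delta,\qquad |m_2-4\delta|\le\delta/2,\qquad w_1\ge\tfrac13 .$$
In this region $m_2-m_1\ge5\delta/2$ and $(m_1+m_2)/2\ge5\delta/4$. So for $y\le9\delta/8$,
$$r_2(y)\le\frac{w_2}{w_1}\exp\Big((m_2-m_1)\Big(y-\frac{m_1+m_2}2\Big)\Big)\le2e^{-5\delta^2/16}.$$
Also $\Pr_p(Y>9\delta/8)\le e^{-\delta^2/128}$, so $\mathbb E_pr_2\le3e^{-\delta^2/128}$. By Cauchy–Schwarz, for large $\delta$,
$$\mathbb E_p\big[r_2(Y)(1+|Y|+|m_2|)\big]\le\xi':=e^{-\delta^2/300}.$$

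Equation (3.1) gives $\frac d{dt}(w_1m_1)=\frac\delta2-\mathbb E_p[r_2(Y)Y]-w_1m_1$. Until the flow leaves the region, we therefore have
$$0\le w_2-\tfrac12e^{-t}\le\xi',\qquad |\dot m_2|\le2\xi'e^t,\qquad \big|w_1m_1-\tfrac\delta2(1-e^{-t})\big|\le\xi' .$$
As $\delta\to\infty$, these bounds give, uniformly for $t\le\delta^2/400$,
$$w_1\ge\tfrac12-o(1),\qquad m_2=4\delta+o(1),\qquad m_1=\delta\,\frac{1-e^{-t}}{2-e^{-t}}+o(1).$$
So the flow does not leave the region before time $\delta^2/400$.

For $t\ge1$ the last fraction exceeds $0.38$, so both means exceed $\delta/3$. This gives the bounds on $\beta_t$ and $\Delta_t$. Lemma 2.1 gives the bound on the divergence. ∎

### A.9 Proof of Proposition 3.1

Write $w_i=e^{\theta_i}/\sum_je^{\theta_j}$, with the components in the displayed order. The Euclidean flow is
$$\dot\theta_i=w_i\Big(g(m_i)-\sum_jw_j\,g(m_j)\Big),\qquad \dot m_i=w_i\,g'(m_i).$$
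Suppose the logits lie in a fixed bounded set and each mean is within $1$ of its initial value. Then $|g'|\le s+\max_i|m_i|=O(R)$, and
$$g(m_i)=\mathrm{KL}(\varphi_{m_i}\|q)-\mathrm{KL}(\varphi_{m_i}\|p)=-\tfrac12R^2\,\mathbf 1\{i=3\}+O(R).$$

Use the rescaled time $R^2t/2$ and let $R\to\infty$. On every bounded interval of rescaled time, the means move by $O(1/R)$. By Grönwall's inequality, the logits converge uniformly to the solution of
$$\theta_1'=w_1w_3,\qquad\theta_2'=w_2w_3,\qquad\theta_3'=-w_3(1-w_3).$$

This system conserves $\theta_1+\theta_2+\theta_3$ and $e^{-\theta_1}-e^{-\theta_2}$. The second quantity is positive, so the increasing function $\theta_1$ is bounded. If the increasing function $\theta_2$ were also bounded, all three logits would be bounded. Then $\theta_2'$ would stay away from zero, which is a contradiction. Hence $\theta_2\to\infty$ and $w_1\to0$.

Given $\eta>0$, choose a rescaled time at which the limiting $w_1$ is below $\eta$. At that time the original flow has $\beta\le\eta+e^{-s^2/2}+o(1)$ as $R\to\infty$. ∎

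### A.10 Proof of Proposition 3.2

**Proof of Part (A).** Both $p$ and $q_0$ are symmetric about $\delta/2$. So $g'(\delta/2)=0$ and the flow is stationary. Hence $\beta_t=e^{-\delta^2/8}$ for all $t$.

**Proof of Part (B).** Apply (2.2) with $\varphi_\mu$ in the role of $p_{\mathrm o}$, so that $a=1$ and $H\equiv0$. This gives $\frac d{dt}\log q_t(\mu)\ge L$. Integrate, and use $q_t(\mu)\le\varphi(0)$ and the fact that $L$ is nonincreasing. ∎
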